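# The breakdown point of copula-based multivariate medians and quantile regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faugeras and Rüschendorf define multivariate quantile regions by a copula step followed by a mass transportation step. The componentwise median and the transport median, which correspond to these steps taken separately, have breakdown point $1/2$ in every dimension. We show that the median of the combined construction behaves very differently. For distributions on $\mathbb R^d$ with independent components and continuous, strictly increasing marginal c.d.f.s, its breakdown point $\varepsilon^*$ satisfies $\log\varepsilon^*=-\frac d2\log d+O(d)$. For such marginals and a copula density whose $L^p$ norm, for some fixed $p>1$, is at most exponential in $d$, an atom of exponentially small mass becomes the median in high dimension, wherever it is placed. The plane is exceptional. For every bivariate distribution, $\varepsilon^*\ge\pi^{-1}\arcsin e^{-\pi/2}=0.0666\ldots$, and every region of level $\tau<1$ has a positive breakdown point. No positive bound valid for all distributions exists when $d\ge3$.

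## 1 Introduction

### 1.1 Quantile regions by copula and mass transportation

In [Chernozhukov et al., 2017], central regions of a distribution are obtained as images of centered balls under an optimal transportation map. In [Faugeras and Rüschendorf, 2017, 2019], this map is applied at the copula level, which makes the regions equivariant under increasing transformations of the marginals. For $X\sim P$ on $\mathbb R^d$, with marginal c.d.f.s $G=(G_1,\dots,G_d)$, the construction has three steps.

1. Form the distributional transform $U_j=G_j(X_j-)+V_j\,(G_j(X_j)-G_j(X_j-))$, where the $V_j$ are i.i.d. uniform on $[0,1]$ and independent of $X$. The law $\nu$ of $U$ is the *copula measure* of $P$.
2. Let $\mu$ be the spherical uniform law, whose radius is uniform on $[0,1]$ and whose direction is independent and uniform on the sphere. Take the convex function $\varphi$ whose gradient pushes $\mu$ forward to $\nu$, and set $Q_C=\partial\varphi$.
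3. With $B_\tau$ the closed centered ball of radius $\tau$, set
$$Z_\tau(P)=G^{-1}(Q_C(B_\tau)),\qquad 0\le\tau<1 .$$

The subdifferential defines $Q_C$ at every point of the open unit ball. We call the set $Z_0(P)$ the *median* of $P$.

### 1.2 Robustness of the two steps

Each step is very robust when used alone. Marginal medians have breakdown point $1/2$. So does the transport median, by results of [Avella-Medina and González-Sanz, 2024] for absolutely continuous laws and of [Paindaveine and Passeggeri, 2024] for discrete ones. An extension to general costs is given in [González-Sanz and Avella Medina, 2026]. We ask how much of this robustness remains when the two steps are combined. To our knowledge, this has not been studied.

The cited theorems prevent the transport median from escaping to infinity. After the copula step, however, infinity has become the boundary of the unit cube. This boundary is at distance $1/2$ from the center, while a typical point is at distance about $\sqrt{d/12}$. An observation that is extreme in one coordinate and central in the others is therefore turned into an inlier.

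Transport quantiles are known to be sensitive to inliers: [González-Sanz et al., 2026] show that their influence function has a pole. That result concerns infinitesimal contamination, a fixed dimension and a regular reference density. Our question requires global estimates with explicit dependence on $d$, at the singular point of $\mu$.

### 1.3 Outline

Section 2 determines the order of the breakdown point for independent components. Section 3 shows, under an integrability condition on the copula density, that small atoms capture the median in high dimension. Section 4 gives bounds valid for all bivariate distributions and shows that they have no analogue for $d\ge3$. The main proofs, together with two auxiliary results on transport potentials, are in the Appendix.

### 1.4 Setting and notation

Throughout, $d\ge2$. We write $|A|$ for Lebesgue measure, $\lambda$ for the uniform law on the unit cube, $\sigma$ for the uniform law on the sphere, and $\|\nu-\bar\nu\|=\sup_A|\nu(A)-\bar\nu(A)|$. Let $\omega_d=|B_1|$. The ball inscribed in the unit cube has volume
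$$v_d=2^{-d}\omega_d,\qquad\text{and}\qquad d^{-d/2}\le v_d\le\Big(\frac{\pi e}{2d}\Big)^{d/2}.$$

- **Breakdown point.** With $H$ ranging over all probability measures on $\mathbb R^d$,
$$\varepsilon^*_\tau(P)=\inf\Big\{\varepsilon\in(0,1]:\ \bigcup_H Z_\tau\big((1-\varepsilon)P+\varepsilon H\big)\text{ is not a bounded subset of }\mathbb R^d\Big\}.$$
We write $\varepsilon^*=\varepsilon_0^*$. Since $\varepsilon_\tau^*\le\varepsilon^*$, upper bounds for the median apply to all regions. We also set $P_{\varepsilon,x}=(1-\varepsilon)P+\varepsilon\delta_x$.

- **Condition (M).** The marginal c.d.f.s of $P$ are continuous and strictly increasing on $\mathbb R$. This is assumed only where stated.

- **Potentials.** For any probability $\nu$ on a cube, $\varphi$ exists and is unique on $B_1$ up to a constant [McCann, 1995]. Put $T=\nabla\varphi$, where it exists, and $\psi(u)=\max_{s\in B_1}\{\langle s,u\rangle-\varphi(s)\}$.

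We use the following standard facts.

- **(P1)** $\varphi(s)+\psi(u)\ge\langle s,u\rangle$. If $u\in\partial\varphi(s)$, equality holds and $s\in\partial\psi(u)$.
- **(P2)** $\langle u-\bar u,s-\bar s\rangle\ge0$ for $u\in\partial\varphi(s)$ and $\bar u\in\partial\varphi(\bar s)$.
- **(P3)** For $|s|<1$, $\partial\varphi(s)$ is the convex hull of the limits of $Ts_n$ as $s_n\to s$ [Rockafellar, 1970, Theorem 25.6]. These limits lie in the support of $\nu$.
- **(P4)** For orthogonal $g$, the potentials of $g\#\nu$ are $\varphi\circ g^{-1}$ and $\psi\circ g^{-1}$.
- **(P5)** If $\nu_n\to\nu$ weakly on the cube and $|s|<1$, all limit points of $\partial\varphi_n(s)$ lie in $\partial\varphi(s)$. Indeed, the normalized $\varphi_n$ are equi-Lipschitz, and the gradient of any uniform limit pushes $\mu$ to $\nu$.

## 2 Independent components

### 2.1 The order of the breakdown point

**Theorem 2.1.** *There are absolute constants $K$ and $d_0$ such that the following holds for every $P$ with independent components satisfying (M).*

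1. *For all $d\ge2$,*
$$10^{-5}\,d^{-7/2}\,4^{-d}\,v_d\ \le\ \varepsilon^*(P)\ \le\ K\,d^4\,v_d .$$
*In particular, $\log\varepsilon^*(P)=-\frac d2\log d+O(d)$.*

2. *Let $d\ge d_0$ and $d^4v_d\le\varepsilon\le d^{-3}$. If $G_1(x_1)\le1/4$ and $G_j(x_j)=1/2$ for $j\ge2$, then $Z_0(P_{\varepsilon,x})=\{x\}$.*

**Remark 1** (On the size of the effect). A cruder form of the proof has explicit constants and gives $\varepsilon^*(P)\le10^{-6}$ for $d=50$; see Section 5.3.1. This applies to the standard normal law, at which the transport median without the copula step has breakdown point $1/2$.

### 2.2 Stability of the median of the cube

The lower bound rests on the following estimate, in which the perturbation is arbitrary.

**Proposition 2.2.** *Let $\nu$ be a probability on $[0,1]^d$ with $\|\nu-\lambda\|\le\delta$, where $\delta>0$. Every $m\in\partial\varphi(0)$ satisfies*
$$\omega_d\max_j|m_j-\tfrac12|^{\,d+1}\le3072\,d^{5/2}\,4^d\,\delta .$$

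**Remark 2** (On related estimates). Sharp total variation estimates for Monge–Ampère solutions are obtained in [Jin et al., 2026]. They compare values of potentials with a nondegenerate reference solution. Here we must control a subgradient at a singular point, and lose no more than an exponential factor in $d$.

## 3 Capture of the median by a small atom

### 3.1 Dependent components

Exponentially small breakdown points are not specific to independence, and the atom need not have a special position.

**Theorem 3.1.**

1. *Let $1<p\le\infty$ and $L\ge1$. There are $\gamma>0$ and $d_1$, depending only on $p$ and $L$, with the following property. Let $d\ge d_1$, and let $P$ satisfy (M) and have a copula density $c$ with $\|c\|_{L^p}\le L^d$. Then*
$$Z_0(P_{\varepsilon,x})=\{x\}\qquad\text{for every }x\in\mathbb R^d\text{ and every }\varepsilon\in[e^{-\gamma d},\gamma].$$
*In particular, $\varepsilon^*(P)\le e^{-\gamma d}$.*

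2. *The exponential order cannot be improved: if $P$ satisfies (M) and $Z_0(P_{\varepsilon,x})=\{x\}$ for every $x$, then $\varepsilon\ge2^{-d}/d$.*

**Remark 3** (On Gaussian copulas). For a correlation matrix with eigenvalues $\kappa_i\in[1/\kappa,\kappa]$, and $p=1+1/\kappa$, one has
$$\int c^p=\prod_i\kappa_i^{(1-p)/2}\big(p-(p-1)\kappa_i\big)^{-1/2}\le\kappa^{pd/2}.$$
So part 1 applies with $L=\sqrt\kappa$.

### 3.2 Empirical medians

**Corollary 3.2.** *Let $P,\varepsilon,x$ be as in Theorem 2.1(2) or Theorem 3.1(1). Let $P_n$ be the empirical measure of an i.i.d. sample from $P_{\varepsilon,x}$. Then $\sup_{z\in Z_0(P_n)}|z-x|\to0$ almost surely.*

*Proof.* By the Glivenko–Cantelli theorem, the empirical distributional transform converges uniformly to that of $P_{\varepsilon,x}$. By the strong law, the empirical copula measures then converge weakly. By (P5), the empirical medians at the copula level accumulate in the set $Q_C(0)$ of $P_{\varepsilon,x}$. This set lies in the open cube and is mapped to $x$. Finally, the marginal c.d.f.s of $P_{\varepsilon,x}$ are strictly increasing, so the empirical quantile functions converge locally uniformly on $(0,1)$. □

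The same reasoning applies when $\delta_x$ is replaced by the uniform law on a cube shrinking to $x$, since the copula measures again converge weakly. Our upper bounds therefore remain valid if only absolutely continuous contaminations are allowed.

## 4 Bounds valid for all copulas

### 4.1 The bivariate case

In the plane, uniformity of the marginals alone keeps the regions away from the boundary. Set
$$\beta_0=\frac1\pi\arcsin e^{-\pi/2},\qquad\beta_\tau=\frac{(1-\tau)^2}{4\pi}\exp\Big(-\frac{2\pi}{(1-\tau)^2}\Big)\quad(0<\tau<1).$$

**Theorem 4.1.** *Let $d=2$ and $0\le\tau<1$. Every copula measure satisfies*
$$Q_C(B_\tau)\subset[\beta_\tau,1-\beta_\tau]^2 .$$
*Consequently, $\varepsilon_\tau^*(P)\ge\beta_\tau$ for every distribution $P$ on $\mathbb R^2$, empirical measures included.*

**Remark 4** (On the role of the dimension). The mechanism is related to the strict convexity of planar Monge–Ampère solutions [Alexandrov, 1942], which fails in higher dimension by Pogorelov's example. Here a uniform marginal takes the place of the density bound, and the copula may be singular.

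### 4.2 Dimension three and above

**Proposition 4.2.** *Let $d\ge3$.*

1. *There is a singular law $P$ with standard normal marginals whose median is an unbounded set. In particular, $\varepsilon^*(P)=0$.*
2. *For each $\tau\in(0,1)$, the infimum of $\varepsilon_\tau^*(P)$ over laws with a positive density on a box is $0$.*

*Proof.* Let
$$\varphi(s)=\tfrac12\Big(s_1+s_2+s_3+\sqrt{s_1^2+s_2^2+s_3^2}\Big)+\sum_{j>3}k(s_j),\qquad k'(t)=\mu\{s_1\le t\}.$$
By Archimedes' theorem on the sphere, $\nu=\nabla\varphi\#\mu$ has uniform marginals. For $d=3$ it is the spherical copula discussed in [Perlman and Wellner, 2011]. The first coordinates of the points of $\partial\varphi(0)$ fill $[0,1]$, which gives part 1.

At $s=-\tau e_1$, $\varphi$ is differentiable and $\partial_1\varphi(s)=0$. Fix $\varepsilon\in(0,1)$. Copula measures with positive densities are weakly dense. By (P5), one of them, $\bar\nu$, satisfies $\partial\bar\varphi(s)\subset\{u_1<\varepsilon\}$.

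Let $P=\bar\nu(\cdot\mid u_1>\varepsilon)$, and let $H_t$ be $\bar\nu(\cdot\mid u_1\le\varepsilon)$ translated by $-te_1$, $t>0$. The law $(1-\varepsilon)P+\varepsilon H_t$ has copula measure $\bar\nu$. Its region $Z_\tau$ thus contains a point with first coordinate at most $\varepsilon-t$. Letting $t\to\infty$ gives $\varepsilon_\tau^*(P)\le\varepsilon$. □

## Conclusion

The copula step provides equivariance under marginal transformations, at a price in robustness that depends strongly on the dimension.

- In the plane, the median resists any contamination below $6.66\%$, whatever the distribution.
- From dimension three on, no guarantee holds for all distributions.
- For independent components satisfying (M), the breakdown point equals the volume of the ball inscribed in the unit cube, up to a factor $e^{O(d)}$.

We have not determined the exact exponential factor in Theorem 2.1, and we do not claim that the constants $\beta_\tau$ are optimal.

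## 5 Appendix: Proofs

We use three classical inequalities; see [Schneider, 2014] and [Ledoux, 2001].

- **Blaschke–Santaló.** If $A=-A\subset\mathbb R^n$ is compact with $|A|>0$, then $|A|\,|A^\circ|\le\omega_n^2$, where $A^\circ=\{y:\langle y,u\rangle\le1\text{ for all }u\in A\}$.
- **Urysohn.** If $A\subset\mathbb R^d$ is compact, then $\int\max_{u\in A}\langle u,\theta\rangle\,d\sigma(\theta)\ge(|A|/\omega_d)^{1/d}$.
- **Concentration.** If $w$ is 1-Lipschitz on the sphere, then $\sigma\{w\le\int w\,d\sigma-t\}\le e^{-(d-2)t^2/2}$ for $t>0$.

### 5.1 Two comparison results for transport potentials

In this subsection, the cube is translated to $I=[-\frac12,\frac12]^d$. This only subtracts a linear function from $\varphi$. We denote by $\varphi_0,\psi_0,T_0$ the potentials and the map associated with $\lambda$.

The first lemma is a quantitative form of the comparison principle for transport potentials; see [Léger and Sylvestre, 2025] for a general treatment of that principle.

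**Lemma 5.1.** *For probabilities $\nu,\bar\nu$ on $I$ and $t\in\mathbb R$,*
$$\mu\big\{s:\ (\varphi-\bar\varphi)(s)\le t<(\bar\psi-\psi)(Ts)\big\}\le\|\nu-\bar\nu\| .$$
*In particular, if $\|\nu-\lambda\|\le\delta$, then*
$$\mu\{s:\ s_1\,(Ts)_1<0\}\le2\delta.\tag{1}$$

*Proof.* By (P1),
$$(\bar\psi-\psi)(\bar Ts)\le(\varphi-\bar\varphi)(s)\le(\bar\psi-\psi)(Ts).$$
With $E=\{\varphi-\bar\varphi>t\}$ and $E^*=\{\bar\psi-\psi>t\}$, this gives $\bar T^{-1}E^*\subset E\subset T^{-1}E^*$ up to null sets. The set in the statement is $T^{-1}E^*\setminus E$, so its mass is at most $\nu(E^*)-\bar\nu(E^*)$.

For (1), let $g$ change the sign of the first coordinate, and take $\bar\nu=g\#\nu$ and $t=0$. Then $\|\nu-\bar\nu\|\le2\delta$. If $u=Ts$ and $s_1u_1<0$, the subgradient inequalities give
$$\varphi(s)-\varphi(gs)\le2s_1u_1<0<-2s_1u_1\le\psi(gu)-\psi(u).\qquad\square$$

The second lemma says that, on every centered sphere, $\psi_0$ is largest on the coordinate axes. Its proof adapts polarization [Baernstein and Taylor, 1976] to the dual transport problem.

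**Lemma 5.2.** *For all $u\in\mathbb R^d$, $\psi_0(u)\le\psi_0(|u|e_1)$.*

*Proof.* Let $\vartheta$ be the polar angle in the first two coordinates, and fix $\alpha\in(0,\pi/4)$. The four hyperplanes $\vartheta\equiv\alpha+k\pi/4\pmod\pi$, which we call walls, cut $\mathbb R^d$ into eight sectors. Let $g$ be the reflection $\vartheta\mapsto2\alpha-\vartheta$. It exchanges the sets
$$W_\pm=\{\pm\sin4(\vartheta-\alpha)>0\}.$$
The reflection $g'$ in any wall is $g$ followed by a rotation through a multiple of $\pi/2$. Such rotations preserve $I$, so (P4) gives $\varphi_0\circ g'=\varphi_0\circ g$ and $\psi_0\circ g'=\psi_0\circ g$. In particular, $\varphi_0=\varphi_0\circ g$ and $\psi_0=\psi_0\circ g$ on the walls.

We can therefore define Lipschitz functions by
$$\tilde\varphi=\varphi_0\vee(\varphi_0\circ g),\quad\tilde\psi=\psi_0\wedge(\psi_0\circ g)\quad\text{on }W_+,$$
with maximum and minimum interchanged on $W_-$.

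*The new pair does not increase the dual cost.* Since $\mu$ is $g$-invariant, $\int\tilde\varphi\,d\mu=\int\varphi_0\,d\mu$. The radial function of the square is a decreasing function of $\cos4\vartheta$, and on $W_+$,
$$\cos4(2\alpha-\vartheta)-\cos4\vartheta=2\sin4\alpha\,\sin4(\vartheta-\alpha)>0 .$$
Hence $u\in W_+$ and $gu\in I$ imply $u\in I$. Grouping points into pairs $\{u,gu\}$ gives $\int\tilde\psi\,d\lambda\le\int\psi_0\,d\lambda$.

*The new pair is admissible.* We claim that $\tilde\varphi(s)+\tilde\psi(u)\ge\langle s,u\rangle$. By continuity, we may assume that neither point is on a wall. Both $\varphi_0(s)+\psi_0(u)$ and $\varphi_0(gs)+\psi_0(gu)$ are at least $\langle s,u\rangle$. This proves the claim whenever one of $\tilde\varphi(s),\tilde\psi(u)$ is a maximum.

In the remaining case, $s\in W_-$ and $u\in W_+$, so some wall separates $s$ from $u$. Its reflection $g'$ satisfies $\langle g's,u\rangle\ge\langle s,u\rangle$. Therefore
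$$\varphi_0(gs)+\psi_0(u)=\varphi_0(g's)+\psi_0(u)\ge\langle s,u\rangle ,$$
and likewise $\varphi_0(s)+\psi_0(gu)\ge\langle s,u\rangle$. The claim follows.

*Conclusion.* Integrating the claim along $u=T_0s$ and comparing costs shows that $\tilde\varphi(s)+\tilde\psi(T_0s)=\langle s,T_0s\rangle$ a.e. At such a point, $s$ minimizes $\tilde\varphi-\langle\cdot,T_0s\rangle$. Hence $\nabla\tilde\varphi=T_0$ a.e., and equality of the integrals gives $\tilde\varphi=\varphi_0$.

Thus $\varphi_0\ge\varphi_0\circ g$ on $W_+$. Taking $\vartheta=2\alpha$ and varying $\alpha$ yields
$$\varphi_0(s)\ge\varphi_0\Big(\sqrt{s_1^2+s_2^2},\,0,\,s_3,\dots,s_d\Big)$$
for $s_1,s_2>0$, and then for all $s\in B_1$ by symmetry and continuity. Permuting coordinates and iterating gives $\varphi_0(s)\ge\varphi_0(|s|e_1)$. Finally,
$$\psi_0(u)\le\max_{0\le t\le1}\{t|u|-\varphi_0(te_1)\}\le\psi_0(|u|e_1).\qquad\square$$

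### 5.2 The copula of a contaminated distribution

Let $\nu$ and $G^\varepsilon$ be the copula measure and the marginal c.d.f.s of $(1-\varepsilon)P+\varepsilon H$.

**Lemma 5.3.**

1. *If $\varepsilon<\beta\le u\le1-\beta$, then $G_j^{-1}(\beta-\varepsilon)\le(G_j^\varepsilon)^{-1}(u)\le G_j^{-1}(1-\beta+\varepsilon)$.*
2. *If $P$ has independent components, then $\|\nu-\lambda\|\le(d+1)\varepsilon$.*

*Proof.* Part 1 follows from $|G_j^\varepsilon-G_j|\le\varepsilon$.

For part 2, apply the distributional transform of the mixture to $X\sim P$. The resulting law is a product $\bigotimes_j\kappa_j$, and $\nu\ge(1-\varepsilon)\bigotimes_j\kappa_j$. Since $\nu$ has uniform marginals, each $\kappa_j$ is within $\varepsilon$ of the uniform law. Hence $\|\bigotimes_j\kappa_j-\lambda\|\le d\varepsilon$, while $\|\nu-\bigotimes_j\kappa_j\|\le\varepsilon$. □

Now let $P$ satisfy (M), with copula measure $\nu_0$, and let $H=\delta_x$. The distributional transform spreads the atom uniformly over the cube
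$$J=\prod_jJ_j,\qquad J_j=\big[(1-\varepsilon)G_j(x_j),\ (1-\varepsilon)G_j(x_j)+\varepsilon\big].$$
The rest of $\nu$ is $(1-\varepsilon)\,\Lambda\#\nu_0$, where
$$\Lambda_j(u)=(1-\varepsilon)u_j+\varepsilon\,\mathbb 1\{u_j>G_j(x_j)\}.$$
This part gives no mass to $J$. It is carried by the closed set $N=\{u:u_j\notin\operatorname{int}J_j\text{ for all }j\}$. Consequently,
$$D=\{s:Ts\in J\}\quad\text{satisfies}\quad\mu(D)=\varepsilon .$$
By (M), $(G^\varepsilon)^{-1}(J)=\{x\}$. So to prove $Z_0(P_{\varepsilon,x})=\{x\}$, it suffices to show that $\partial\varphi(0)\subset J$.

**Lemma 5.4.**

1. *If $\partial\varphi(0)\not\subset J$, then some open orthant is disjoint from $D$.*
2. *If $|\theta|=1$, $\rho>0$, $\rho\theta\in D$ and $q=T(\rho\theta)$, then $\langle u-q,\theta\rangle\le r\sqrt d/\rho$ for all $u\in T(B_r)$.*

*Proof.* 1. By (P3) and the convexity of $J$, there is $m\in\partial\varphi(0)$ with $m\in N\setminus J$. Consider the open orthant in which $s_j>0$ if $m_j\ge\max J_j$, and $s_j<0$ otherwise. For $s$ in this orthant and $q\in J$, all terms $(q_j-m_j)s_j$ are nonpositive. At least one is negative, because $m\notin J$. By (P2), $Ts\ne q$.

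2. If $u=T\bar s$ with $|\bar s|\le r$, then (P2) gives $\langle u-q,\rho\theta\rangle\le\langle u-q,\bar s\rangle\le r\sqrt d$. □

### 5.3 Proofs of the main results

#### 5.3.1 Proof of Theorem 2.1

*Part 2.* Translate the cube to $I$, and write $u=(u_1,u')$ with $u'\in\mathbb R^{d-1}$. Then
$$J=J_1\times[-\varepsilon/2,\varepsilon/2]^{d-1},\qquad J_1\subset[-\tfrac12,0].$$
Outside $J$, the density of $\nu$ is at most $(1-\varepsilon)^{1-d}\le2$. The measure $\nu$ is invariant under sign changes of the coordinates $2,\dots,d$. By (P4), $T$ commutes with these sign changes, and $D$ is invariant under them.

Suppose that $\partial\varphi(0)\not\subset J$. By Lemma 5.4(1) and this invariance, one of the half-spaces $\{\pm s_1>0\}$ is disjoint from $D$ up to a null set.

Fix $\rho\in(0,1)$ and put $r=\rho/(2d^{3/2})$. Call $\rho$ *large* if $\rho\ge24d^{5/2}\varepsilon$, that is, if $r\ge12d\varepsilon$, and *small* otherwise. Define
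$$E=\begin{cases}B_r\setminus D&\text{if }\rho\text{ is small},\\ \{s\in B_r\setminus D:(Ts)_1\le0\}&\text{if }\rho\text{ is large}.\end{cases}$$
In the first case, $\mu(E)\ge r/2$. In the second, (1) and Lemma 5.3(2) give, for $d\ge3$,
$$\mu(E)\ge r/2-2(d+1)\varepsilon-\varepsilon\ge r/4 .$$
Let $A\subset\mathbb R^{d-1}$ be the closure of $\{u':u\in T(E)\}$. Then $A=-A$. Since $T(E)\subset([-\frac12,\frac12]\times A)\setminus J$, the density bound gives $|A|\ge\mu(E)/2\ge r/8$.

Let $\rho\theta\in D$ with $|\theta|=1$, and let $q=T(\rho\theta)$. Since $|q'|\le\varepsilon\sqrt d/2\le1/(2d)$, Lemma 5.4(2) yields
$$\langle u',\theta'\rangle\le|u_1-q_1|\,|\theta_1|+1/d\qquad\text{for all }u\in T(E).\tag{2}$$
If $\rho$ is large, then $u_1,q_1\in[-\frac12,0]$, so the first term on the right is at most $1/2$. If $\rho$ is small, the same bound holds provided $|\theta_1|\le1/2$. In both situations, $\theta'\in(\frac12+\frac1d)A^\circ$.

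The cone $\{t\theta:0\le t\le1\}$ over all such $\theta$ lies in $[-1,1]\times(\frac12+\frac1d)A^\circ$. We apply the Blaschke–Santaló inequality and the bound $(\omega_{d-1}/\omega_d)^2\le(d+1)/(2\pi)$. These $\theta$ have $\sigma$-measure at most
$$\frac{2(\frac12+\frac1d)^{d-1}}{\omega_d}\cdot\frac{8\,\omega_{d-1}^2}{r}\le\frac{K_1d^{5/2}v_d}{\rho},$$
with $K_1$ an absolute constant.

The directions with $|\theta_1|>1/2$ have measure at most $2e^{-(d-2)/8}$, and they are needed only for small $\rho$. We integrate over $\rho$, using the trivial bound for $\rho<\varepsilon/2$:
$$\varepsilon=\mu(D)\le\frac\varepsilon2+K_1d^{5/2}v_d\log\frac2\varepsilon+48\,d^{5/2}e^{-(d-2)/8}\,\varepsilon .$$
From $\varepsilon\ge d^4v_d\ge d^{4-d/2}$ we get $\log(2/\varepsilon)\le d\log d$. So the middle term is at most $K_1d^{-1/2}(\log d)\,\varepsilon$. For $d\ge d_0$, the right-hand side is less than $\varepsilon$. This contradiction proves part 2.

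*Part 1, upper bound.* Increase $d_0$ so that $d^4v_d\le d^{-3}$ for $d\ge d_0$. Letting $x_1\to-\infty$ in part 2 gives $\varepsilon^*(P)\le d^4v_d$. The dimensions below $d_0$ are absorbed in $K$.

*Part 1, lower bound.* Let $\varepsilon\le10^{-5}d^{-7/2}4^{-d}v_d$, and let $H$ be arbitrary. By Lemma 5.3(2) and Proposition 2.2, every $m\in\partial\varphi(0)\subset[0,1]^d$ satisfies
$$\omega_d\max_j|m_j-\tfrac12|^{d+1}<v_d/16 .$$
Since $(1-1/d)^{d+1}\ge1/8$, this forces $m\in[\frac1{2d},1-\frac1{2d}]^d$. As $\varepsilon<1/(2d)$, Lemma 5.3(1) bounds the median uniformly in $H$. □

*The value in Remark 1.* In the proof of part 2, take $E=B_r\setminus D$ for every $\rho$. Then $|A|\ge r/4$, and (2) gives $\theta'\in(1+1/d)A^\circ$. For any $d\ge2$ and $\varepsilon\le d^{-3}$, the same computation shows that $\partial\varphi(0)\not\subset J$ implies
$$\varepsilon\le14(d+1)d^{3/2}\omega_d\log(2/\varepsilon).$$
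This fails for $d=50$ and $\varepsilon=10^{-6}$, because $\omega_{50}<1.8\cdot10^{-13}$.

#### 5.3.2 Proof of Proposition 2.2

Translate the cube to $I$. By symmetry, we may assume that $m_1=\max_j|m_j|>0$. Normalize $\varphi(0)=\varphi_0(0)=0$. Then $\varphi_0,\psi_0,\psi\ge0$, and $\psi(m)=0$. Put
$$r=48\cdot2^d\delta,\qquad h=r\sqrt d,\qquad\Sigma=\{u\in I:\psi(u)\le h\}.$$
If $r\ge1$, the assertion follows from $v_d\le1$, so assume $r<1$. The set $\Sigma$ is convex and contains $m$. It also contains $T(B_r)$, since
$$\psi(Ts)=\langle s,Ts\rangle-\varphi(s)\le\langle s,Ts-m\rangle\le|s|\sqrt d .$$

*Step 1: $\Sigma$ contains the origin.* The set $\{s\in B_r:\varphi(s)\le\varphi(-s)\}$ has mass at least $r/2>2\delta$. Apply Lemma 5.1 with $\bar\nu=(-\mathrm{id})\#\nu$ and $t=0$. Some $s$ in this set satisfies $\psi(-Ts)\le\psi(Ts)\le h$. Thus $\pm Ts\in\Sigma$, and $0\in\Sigma$.

*Step 2: $\Sigma$ has enough volume in the direction of $m$.* Let $\Sigma_+=\Sigma\cap\{u_1\ge0\}$. By (1), $\nu(\Sigma_+)\ge r/2-2\delta$, so $|\Sigma_+|\ge r/2-3\delta\ge r/4$. Set
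$$W=\frac{d-1}{2d}\,(m+\Sigma_+),\qquad a=\frac{d-1}{2d}\,m_1 .$$
By Step 1, $W\subset\Sigma$, and every $u\in W$ has $u_1\ge a$. Since $(1-1/d)^d\ge1/4$, we have $|W|\ge2^{-d}r/16=3\delta$. Hence $\nu(W)\ge2\delta$.

*Step 3: $\psi_0$ is small at some point of $W$.* Let $u=Ts\in W$. Then $\frac d{d-1}u\in\Sigma$, and $s\in\partial\psi(u)$ gives
$$h\ge\psi(u)+\frac{\langle s,u\rangle}{d-1}.$$
It follows that
$$\varphi(s)-\varphi_0(s)\le\varphi(s)=\langle s,u\rangle-\psi(u)\le(d-1)h .$$
This holds on $T^{-1}W$, whose mass exceeds $\delta$. By Lemma 5.1 with $\bar\nu=\lambda$ and $t=(d-1)h$, some $u\in W$ satisfies $\psi_0(u)\le\psi(u)+(d-1)h\le dh$.

*Step 4: $\psi_0$ is small on a whole ball.* The function $\psi_0$ is convex and even in each coordinate, so $\psi_0(ae_1)\le\psi_0(u)\le dh$. By Lemma 5.2, $\psi_0\le dh$ on $B_a$. If $s\neq0$ and $|T_0s|\le(1-1/d)a$, then
$$dh\ge\psi_0\Big(T_0s+\frac ad\,\frac s{|s|}\Big)\ge\frac{a|s|}d ,$$
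so $|s|\le d^2h/a$. The ball $B_{(1-1/d)a}$ lies in $I$, and comparing masses gives
$$\tfrac14\,\omega_da^d\le\lambda(B_{(1-1/d)a})\le d^2h/a .$$
Thus $\omega_da^{d+1}\le192\,d^{5/2}2^d\delta$. Since $a^{d+1}\ge2^{-d}m_1^{d+1}/16$, the proposition follows. □

#### 5.3.3 Proof of Theorem 3.1

*Part 1.* Let $p^*$ be the exponent conjugate to $p$, and put
$$b=(4e^2L)^{-p^*},\qquad\gamma=b^2/400 .$$
Take $d$ so large that $b/20\ge e^{-d}$. Since $\varepsilon\le1/2$, the density of $\nu$ outside $J$ has $L^p$ norm at most $(2L)^d$.

Suppose that $\partial\varphi(0)\not\subset J$. Fix $\rho\in[e^{-d},1)$, put $r=b\rho/20\ge e^{-2d}$, and let $A$ be the closure of $T(B_r\setminus D)$. Lemma 5.4(1) and Hölder's inequality give
$$2^{-d}r\le\nu(A\setminus J)\le(2L)^d|A|^{1/p^*},$$
so $|A|\ge b^d$.

Let $z$ be the center of $J$, and let $w(\theta)=\max_{u\in A}\langle u-z,\theta\rangle$. This function is $\sqrt d$-Lipschitz. Urysohn's inequality and $\omega_d\le(2\pi e/d)^{d/2}$ give
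$$\int w\,d\sigma\ge b\sqrt d/5 .$$
On the other hand, if $\rho\theta\in D$, then Lemma 5.4(2) and $\varepsilon\le\gamma\le b/10$ give
$$w(\theta)\le(b/20+\varepsilon/2)\sqrt d\le b\sqrt d/10 .$$
By concentration, $\sigma\{\theta:\rho\theta\in D\}\le e^{-(d-2)b^2/200}$. Integrating over $\rho$,
$$\varepsilon=\mu(D)\le e^{-d}+e^{-(d-2)b^2/200}<e^{-\gamma d}$$
for $d\ge d_1(p,L)$. This contradicts $\varepsilon\ge e^{-\gamma d}$. Increasing $d_1$ so that $e^{-\gamma d}\le\gamma$ gives the bound on $\varepsilon^*(P)$.

*Part 2.* Let $m\in\partial\varphi(0)\subset[0,1]^d$. Since $(G^\varepsilon)^{-1}(m)=x$, we have $m_j\le(1-\varepsilon)G_j(x_j)+\varepsilon$. For $s$ in the open negative orthant, (P2) forces $(Ts)_j\le m_j$ for some $j$. The marginals of $\nu$ are uniform, so $2^{-d}\le\sum_jm_j$. Letting every $x_j\to-\infty$ gives $2^{-d}\le d\varepsilon$. □

#### 5.3.4 Proof of Theorem 4.1

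Let $s_0\in B_\tau$ and $(m_1,m_2)\in\partial\varphi(s_0)$. The symmetries of the square preserve the class of copula measures, so it suffices to prove $m_1\ge\beta_\tau$. The bound on $\varepsilon_\tau^*$ then follows from Lemma 5.3(1).

*Step 1: an inequality along monotone curves.* Extend $\varphi$ to $\mathbb R^2$ as the supremum of its supporting affine functions at interior points of $B_1$. All subgradients then lie in $[0,1]^2$. Put
$$\phi(t,y)=\varphi\big(s_0+(-t,y)\big)-\varphi(s_0)-m_2y .$$
We have $\phi(t,y)\ge-m_1t$. For $y\ge0$, we also have $\phi(0,y)\le(1-m_2)y$ and $\phi(0,-y)\le m_2y$.

Fix $a>0$. For $u\ge m_1$ and $y\ge0$, define
$$f_\pm(u,y)=\min_{0\le t\le a}\{\phi(t,\pm y)+ut\}.$$
Let $\ell_\pm(u,y)$ be the smallest minimizer, and let $\ell=\ell_++\ell_-$. By convexity in $t$,
$$(Ts)_1\le u\quad\text{at }s=s_0+(-t,\pm y)\quad\text{whenever }\ell_\pm(u,y)<t<a,\tag{3}$$
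provided $Ts$ is defined.

The function $f_\pm$ is concave in $u$, with right derivative $\ell_\pm\ge0$. It is nonnegative, convex in $y$, and vanishes at $y=0$. Hence $k=(f_++f_-)/y$ is nondecreasing in both variables for $y>0$, and $0\le k\le(1-m_2)+m_2=1$.

Let $Y$ be positive, continuous and nondecreasing on an interval $(m_1,u^*)$. Then $u\mapsto k(u,Y(u))$ is nondecreasing. For small $\eta>0$, we have $k(u+\eta,Y(u+\eta))\ge k(u+\eta,Y(u))$, so its derivative is a.e. at least $\ell(u,Y(u))/Y(u)$. Therefore
$$\int_{m_1}^{u^*}\frac{\ell(u,Y(u))}{Y(u)}\,du\le1.\tag{4}$$

*Step 2: the median.* Take $s_0=0$ and $a=1$, and assume $m_1<1/2$. Fix $u\in(m_1,1/2)$, and put $\vartheta=\pi u$. The density of $\mu$ is $1/(2\pi|s|)$, and the first marginal of $\nu$ is uniform. So (3) gives
$$u\ge\sum_\pm\int_0^{\sin\vartheta}\int_{\ell_\pm(u,y)}^{\sqrt{1-y^2}}\frac{dt\,dy}{2\pi\sqrt{t^2+y^2}},$$
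where the inner integrals are oriented.

If $\ell_\pm$ is replaced by $y\cot\vartheta$, the right-hand side becomes the mass of a sector of angle $2\vartheta$, which is $u$. The integrand decreases in $t$ and equals $\sin\vartheta/(2\pi y)$ at $t=y\cot\vartheta$. Hence
$$u\ge u+\frac{\sin\vartheta}{2\pi}\int_0^{\sin\vartheta}\Big(2\cot\vartheta-\frac{\ell(u,y)}y\Big)\,dy ,$$
which means that
$$\int_0^1\frac{\ell(u,r\sin\pi u)}{r\sin\pi u}\,dr\ge2\cot\pi u .$$
Apply (4) with $Y(u)=r\sin\pi u$ and $u^*=1/2$, and integrate over $r\in(0,1)$. This gives
$$1\ge2\int_{m_1}^{1/2}\cot\pi u\,du=\frac2\pi\log\frac1{\sin\pi m_1},$$
that is, $m_1\ge\beta_0$.

*Step 3: the regions of level $\tau>0$.* Take $a=(1-\tau)/\sqrt2$, $u^*=a^2/(2\pi)$ and $Y(u)=2\pi u/a$, and assume $m_1<u^*$. The rectangle $s_0+[-a,0]\times[-a,a]$ lies in $B_1$, where the density of $\mu$ is at least $1/(2\pi)$.

For $u\in(m_1,u^*)$ we have $Y(u)\le a$, so (3) gives
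$$u\ge\frac1{2\pi}\int_0^{Y(u)}\big(2a-\ell(u,y)\big)\,dy ,\qquad\text{that is,}\qquad\int_0^1\ell(u,rY(u))\,dr\ge a .$$
Apply (4) to $rY$, multiply by $r$, and integrate over $r\in(0,1)$:
$$\frac12\ge\int_{m_1}^{u^*}\frac a{Y(u)}\,du=\frac{a^2}{2\pi}\log\frac{u^*}{m_1}.$$
Thus $m_1\ge u^*e^{-\pi/a^2}=\beta_\tau$. □
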